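# Rigidity of Regular Discrete Broadcast Channels: Coding Does Not Help to Meet the Cut-Set Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li and Li [1] explained the known outer bound for Gaussian source broadcast by viewing a code as a virtual broadcast channel built on the physical one. They suggested that only one-to-one analog coding can meet the bound. We ask when one broadcast channel can be turned into another without loss. We answer this for finite-alphabet physical channels that are *regular*, meaning that all transition probabilities are positive and two nondegeneracy conditions hold. Suppose a virtual channel with minimal outputs, positive at its first receiver, is realized with equality in the cut-set bounds of each receiver and of all receivers together. We prove that time sharing among finitely many uncoded schemes then realizes it exactly. Consequently, two regular channels without redundant letters simulate each other at reciprocal rates if and only if a tensor power of one is a relabeling of a tensor power of the other. Also, when a finite source is sent over a regular degraded channel at nontrivial distortion levels, all receivers can be point-to-point optimal only if uncoded schemes make them so, whatever the bandwidth ratio.

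## I. Introduction and Preliminaries

Reznic *et al.* [2] and Tian *et al.* [3] derived an outer bound for sending a Gaussian source over a Gaussian broadcast channel. Yu *et al.* [1] showed that under bandwidth compression it says no more than the point-to-point bounds. In their explanation, the source and its reconstructions form a virtual broadcast channel, and the bound only asks that its capacity region fit inside the physical one. They conjectured that the bound is unattainable under bandwidth mismatch, since equality appears to require a one-to-one analog map.

Behind this lies a general question: which features of a broadcast channel survive coding? With one receiver, only the capacity does. By the channel coding theorem and the reverse Shannon theorem [4], any two discrete channels of positive capacity simulate each other without loss, given common randomness.

We prove that regular broadcast channels with finite alphabets are at the opposite extreme.

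- Under mild conditions on the virtual channel, whatever coding realizes at the cut-set bound, uncoded schemes realize too (Theorem 1).
- For regular channels without redundant letters, lossless interconversion preserves the whole transition matrix, up to tensor powers and relabeling (Theorem 2).
- For regular degraded channels and nontrivial distortion levels, the point-to-point bounds are simultaneously achievable if and only if uncoded schemes achieve them (Theorem 3).

The closest earlier work is the following. Gastpar *et al.* [5] determined when uncoded transmission is optimal. Theorem 3 shows that, for simultaneous optimality, block coding adds no further cases. Khezeli and Chen [6] and Kochman *et al.* [7] extended the method of [2] to discrete sources. The latter paper rules out simultaneous optimality in the binary symmetric problem under expansion, and notes that the method fails under compression. Haddadpour *et al.* [8] gave schemes for simulating one broadcast channel with another. Cao *et al.* [9] found the cost of simulating a broadcast channel from noiseless links, and observed that this conversion is irreversible. We are not aware of an earlier classification of the reversible pairs.

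Our proof borrows two ideas. One is to reveal random coordinates in order to remove correlations [10]. The other is to differentiate information along a family of degraded channels, as in [11], [12].

Section II contains the results and their proofs. Section III discusses the hypotheses.

### Preliminaries

Alphabets are finite and logarithms are natural. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and use Pinsker's inequality as $\|p-q\|^2\le 2D(p\|q)$. A law $\mu$ on a product space has marginals $\mu_I$ and total correlation $\mathrm{TC}(\mu)=\sum_iH(\mu_i)-H(\mu)$. For a product law $\pi$,
$$D(\mu\|\pi)=\mathrm{TC}(\mu)+\sum_iD(\mu_i\|\pi_i).\tag{1}$$

**Lemma 1.** Let $\mu,\pi$ be laws on words of length $m$, with $\pi$ a product.

(a) For any $\ell,\epsilon>0$ there is a set $B$ of at most $(\ell/\epsilon)D(\mu\|\pi)$ positions such that $D(\mu_I\|\pi_I)\le\epsilon$ whenever $I\cap B=\emptyset$ and $|I|\le\ell$.

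(b) (Marton [13]) Under some coupling of $\mu$ and $\pi$, the words differ in at most $\sqrt{mD(\mu\|\pi)}$ positions on average.

(c) (Fano) If two random words of length $m$ over $a$ letters differ in $\theta m$ positions on average, their entropies differ by at most $m(H_b(\theta)+\theta\log a)$, where $H_b$ is the binary entropy.

For (a), take the union of a maximal disjoint family of violating sets. By (1), the divergences of these sets sum to at most $D(\mu\|\pi)$.

**Lemma 2.** For finitely valued random vectors, $\|\mathrm{Cov}(\xi,\zeta)\|^2\le\|\mathrm{Cov}(\xi)\|\,\|\mathrm{Cov}(\zeta)\|$.

*Proof.* Center the vectors and take an independent copy $(\xi',\zeta')$. The left side is $\mathbb E[\langle\xi,\xi'\rangle\langle\zeta,\zeta'\rangle]$. Apply Cauchy–Schwarz. ∎

The next lemma is a discrete relative of the Darmois–Skitovich theorem.

**Lemma 3.** Let $(\xi_{ij})$ be a finite array of finitely valued random vectors in a Euclidean space. If the rows are independent and the column sums are independent, then all entries are independent.

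*Proof.* The values generate a free abelian group of finite rank. After shifts, we may therefore take them to be vectors of nonnegative integers. The generating function of row $i$ is then a polynomial $f_i(z_1,z_2,\dots)$, with one group of variables $z_j$ for each column. The hypotheses give $\prod_if_i=\prod_jh_j(z_j)$ for some polynomials $h_j$. By unique factorization, each irreducible factor of $f_i$ involves only one group. Hence $f_i$ factors over the columns. ∎

## II. Main Results

### A. Realizing a virtual channel

Consider a memoryless broadcast channel $W$ with input $X\in\mathcal X$, $|\mathcal X|\ge2$, and outputs $Y^{(1)},\dots,Y^{(K)}$, $K\ge2$. Its marginal channels are $W_1,\dots,W_K$. Write
$$Y=Y^{(1)},\qquad Z=(Y^{(2)},\dots,Y^{(K)}),\qquad \bar Y=(Y,Z).$$
We call $W$ **regular** if:

- (R1) all its transition probabilities are positive;
- (R2) the rows $W_1(\cdot|x)$ are distinct;
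- (R3) for every $y$, the vectors $W(y,\cdot\,|x)$, $x\in\mathcal X$, are linearly independent.

If $|\mathcal Y|\ge2$ and $|\mathcal Z|\ge|\mathcal X|$, regular channels form an open set of full measure.

A virtual channel $W'$ has input $S\sim P'$, where $P'$ has full support, and outputs $\bar U=(U^{(1)},\dots,U^{(K)})$. Write $U=U^{(1)}$. A channel has **minimal outputs** if, at each receiver, the output letters have positive probability and give distinct posteriors on the input.

An $(m,n)$ code maps an i.i.d. block $\mathbf S=(S_1,\dots,S_m)$ to $\mathbf X=(X_1,\dots,X_n)$. Receiver $k$ maps its $n$ outputs to $U^{(k)}_1,\dots,U^{(k)}_m$. Shared and private randomness are allowed. We say that $(P',W')$ is **realizable** over $(P,W)$ at ratio $b>0$ if, along some sequence of codes:

- $n/m\to b$;
- the law of $X_j$, averaged over $j$, tends to $P$;
- the law of $(S_i,\bar U_i)$, averaged over $i$, tends to the joint law $P'W'$.

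This is weaker than simulation in total variation, so our converses apply to that notion too. A mixture of codes can be approximated by concatenating them. We may thus assume that codes are deterministic and that $m\to\infty$.

With $X\sim P$, realizability implies the cut-set bounds
$$I(S;U^{(k)})\le bI(X;Y^{(k)})\quad(1\le k\le K),\qquad I(S;\bar U)\le bI(X;\bar Y).\tag{2}$$

A $(p,q)$ code is **uncoded** if there is a simple bipartite graph between source positions $i$ and channel positions $j$ with the following properties.

- Each edge carries a nonconstant function $E_{ij}$ of $S_i$, and all the $E_{ij}$ are independent.
- Each $X_j$ has law $P$ and is a one-to-one function of the variables on its edges.
- Each $U_i^{(k)}$ depends only on the outputs $Y_j^{(k)}$ at the neighbors of $i$.

Such a code only extracts independent pieces from source letters and assembles them into channel letters. Its degrees are at most $\log_2|\mathcal S|$ on the source side and $\log_2|\mathcal X|$ on the channel side.

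Call $P$ **indecomposable** if $X$ is not a one-to-one function of two independent nonconstant variables. This holds, for example, when the support has prime size. Each channel letter of an uncoded code is then a function of a single source letter.

**Theorem 1.** Let $W$ be regular. Let $W'$ have minimal outputs, let $W_1'$ have positive entries, and suppose that equality holds throughout (2). Then $(P',W')$ is realizable over $(P,W)$ at ratio $b$ if and only if time sharing among finitely many uncoded codes realizes it exactly. That is, there are uncoded $(p_c,q_c)$ codes and weights $\theta_c>0$ with
$$\sum_c\theta_cp_c=1,\qquad\sum_c\theta_cq_c=b,\qquad\sum_c\theta_c\sum_{i=1}^{p_c}\mathrm{Law}_c(S_i,\bar U_i)=P'W'.\tag{3}$$

The proof begins with a property of the first receiver alone.

### B. The encoder as seen by an optimal receiver

Let each letter of $\mathbf Y$ independently run, for time $t$, the Markov chain that jumps to every other letter at rate one. Call the result $\tilde{\mathbf Y}$, and let $W_1^t$ be the channel from $X$ to $\tilde Y$. Its entries are at least $w=\min_{x,y}W_1(y|x)$.

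**Proposition 1.** Let $W_1$ be positive with distinct rows, and let $\{\pi_u\}$ be finitely many distinct positive laws on $\mathcal S$. Suppose deterministic codes with $m\to\infty$ and $n/m\to b$ satisfy
$$\mathbb E\,D\Big(P_{\mathbf S|\mathbf Y}\,\Big\|\,\prod_i\pi_{U_i}\Big)=o(m).\tag{4}$$
Then there are a constant $\ell_0$, numbers $t\to0$ and $\ell\to\infty$, and random sets $A$ of source positions with the following property. The set $A$ is independent of the source and all noises, and $\mathbb E|A|=o(m)$. Let $\mu$ be the conditional law given $O=(\tilde{\mathbf Y},A,S_A)$. For each value of $O$ there are a product law $\pi=\prod_i\pi_{u_i}$, a set $\mathcal I\subseteq A^c$ and a set $\mathcal J$ of channel positions such that:

(a) $\mathbb E\,D(\mu_{A^c}\|\pi_{A^c})$, $\mathbb E(m-|\mathcal I|)$ and $\mathbb E(n-|\mathcal J|)$ are $o(m)$;

(b) $D(\mu_I\|\pi_I)=o(1)$ for all $I\subseteq\mathcal I$ with $|I|\le\ell$;

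(c) each $j\in\mathcal J$ has a set $I_j\subseteq\mathcal I$ with $|I_j|\le\ell_0$, and a function $F_j$, such that $\mu\{X_j\ne F_j(S_{I_j})\}=o(1)$ and, for some vector $c_j$ and vector functions $\phi_{ij}$,
$$\lambda_j(F_j(s))=c_j+\sum_{i\in I_j}\phi_{ij}(s_i)\ \text{ for all }s,\qquad\lambda_j(x):=\Big(\log\frac{W_1(a|x)}{W_1(\tilde y_j|x)}\Big)_{a\in\mathcal Y}.\tag{5}$$

Here $\mu_I$ is the law of $S_I$, and the $o(1)$ terms are uniform.

Note that $\lambda_j$ is one-to-one, because the rows of $W_1$ are distinct.

*Proof.* Bound the left side of (4) by $\eta m$, where $0<\eta\to0$. For now, fix $\sigma\in(0,1)$, a large integer $\ell$, and $\epsilon>0$ small in terms of $\ell$. Constants $C$ may depend on these three numbers, and constants $C_0$ do not. Neither depends on $m$ or on $t\in[\eta,1]$.

**Step 1: Revealing source letters.** Give the source positions independent exponential clocks of rate one. Let $A_v$ be the set that has rung by time $v$, and let $G_v=(A_v,S_{A_v})$. Put
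$$f(t,v)=H(\mathbf S|\tilde{\mathbf Y},G_v),\qquad g(t,v)=\sum_iH(S_i|\tilde{\mathbf Y},G_v).$$
Since each hidden letter is revealed at rate one,
$$\partial_vf=-g,\qquad\partial_v(g-f)=-\sum_{i\ne i'}I(S_i;S_{i'}|\tilde{\mathbf Y},G_v).\tag{6}$$
Let $\gamma(v)=g(t,v)-g(0,v)=\sum_iI(S_i;\mathbf Y|\tilde{\mathbf Y},G_v)$. Then
$$\int_0^\infty\gamma(v)\,dv=I(\mathbf S;\mathbf Y|\tilde{\mathbf Y})\le\sum_j\big[I(X_j;Y_j)-I(X_j;\tilde Y_j)\big]\le C_0tm.$$
The last bound holds because mutual information is Lipschitz on channels with entries at least $w$. Define
$$\Delta(t,v)=g-f+\mathbb E\sum_{i\notin A_v}\min_u\|P_{S_i|\tilde{\mathbf Y},G_v}-\pi_u\|^2.$$
By the chain rule, conditioning on $S_{A_v}$ and deleting those coordinates cannot increase the mean divergence in (4). Thus $\Delta(0,v)\le2\eta m$, by (1) and Pinsker's inequality.

Passing from $0$ to $t$ raises $g-f$ by at most $\gamma(v)$. It moves the marginals by a total mean square of at most $2\gamma(v)$. Hence $\Delta(t,v)\le C_0(\eta m+\gamma(v))$, and $\int_0^2\Delta(t,v)\,dv\le C_0tm$.

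Take $A=A_v$ with $v$ uniform on $[\sigma,2\sigma]$. Let $\pi_{u_i}$ be a member of $\{\pi_u\}$ nearest to $\mu_i$. We obtain
$$\mathbb E\,D(\mu_{A^c}\|\pi_{A^c})\le Ctm,\qquad\mathbb E\sum_{i\ne i'}I_\mu(S_i;S_{i'})\le Ctm.\tag{7}$$
The first bound uses (1) and $D(p\|\pi_u)\le C_0\|p-\pi_u\|^2$. For the second, (6) bounds the sum by $(g-f)(t,\sigma)/\sigma$. As $g-f$ is nonincreasing in $v$, this is at most $\sigma^{-2}\int_0^\sigma\Delta\,dv$.

**Step 2: Differentiating in $t$.** Put
$$L_{ja}=\frac{W_1^t(a|X_j)}{W_1^t(\tilde y_j|X_j)}\in[w,1/w],\qquad w_{ja}=\mathbb E_\mu L_{ja},\qquad\mu^{ja}=\frac{L_{ja}}{w_{ja}}\,\mu.$$
Thus $\mu^{ja}$ is the posterior after $\tilde y_j$ is replaced by $a$. For a function $\xi$ of $\mathbf S$ and a smooth function $\Phi$ of its law,
$$\frac d{dt}\mathbb E\,\Phi(\mu_\xi)=\mathbb E\sum_{j,a}w_{ja}\,\mathcal B_\Phi(\mu^{ja}_\xi,\mu_\xi),\tag{8}$$
where $\mathcal B_\Phi(p',p)=\Phi(p)+\langle\nabla\Phi(p),p'-p\rangle-\Phi(p')$.

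To see this, fix $(A,S_A)$ and let $q_{\mathbf y}=\Pr(\xi=\cdot\,,\tilde{\mathbf Y}=\mathbf y)$. Then $\dot q_{\mathbf y}=\sum_{j,a}(q_{\mathbf y^{ja}}-q_{\mathbf y})$, where $\mathbf y^{ja}$ has its $j$th letter replaced by $a$. Extend $\Phi$ homogeneously with degree one. Euler's identity and reindexing give
$$\frac d{dt}\sum_{\mathbf y}\Phi(q_{\mathbf y})=\sum_{\mathbf y,j,a}\big[\langle\nabla\Phi(q_{\mathbf y}),q_{\mathbf y^{ja}}\rangle-\Phi(q_{\mathbf y^{ja}})\big],$$
which is (8). The support of $q_{\mathbf y}$ depends on neither $\mathbf y$ nor $t$. So (8) also holds for $\Phi=H$, where $\mathcal B_H(p',p)=D(p'\|p)$.

We apply (8) to two quantities. The first is $h(t)=\mathbb E\sum_j(1-\|\mu_{X_j}\|^2)\in[0,n]$. Since $\mathrm{Cov}_\mu(L_{ja},L_{j'a'})=w_{ja}(\mathbb E_{\mu^{ja}}-\mathbb E_\mu)L_{j'a'}$,
$$\mathbb E\|\mathrm{Cov}_\mu(L)\|^2\le C_0\,\mathbb E\sum_{j,a,j'}w_{ja}\|\mu^{ja}_{X_{j'}}-\mu_{X_{j'}}\|^2=C_0h'(t).\tag{9}$$

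For the second, choose $r>0$ and a smooth partition of unity $\{\chi_u\}$ on the simplex such that $\chi_u=1$ within distance $2r$ of $\pi_u$. Let
$$\psi(p)=-\sum_u\chi_u(p)\sum_sp(s)\log\pi_u(s).$$
This function is smooth, and it is linear near each $\pi_u$. Also,
$$0\le\psi(p)-H(p)\le C_0\min_u\|p-\pi_u\|^2.$$
By (1) and (7), the quantity $\Gamma(t)=\mathbb E\sum_{i\notin A}\psi(\mu_i)-H(\mathbf S|O)$ lies in $[0,Ctm]$. By (8),
$$-\Gamma'(t)=\mathbb E\sum_{j,a}w_{ja}\Big[D(\mu^{ja}\|\mu)-\sum_{i\notin A}\mathcal B_\psi(\mu_i^{ja},\mu_i)\Big].\tag{10}$$

**Step 3: Reducing to boundedly many letters.** Apply Lemma 1(a) to $\mu_{A^c}$ and $\pi_{A^c}$, obtaining $B$, and put $\mathcal I=A^c\setminus B$. Let $\xi$ be the vector of indicators $1\{S_i=s\}$, $i\in B$. By (7) and Pinsker's inequality, $\mathbb E|B|\le Ctm$ and
$$\mathbb E\|\mathrm{Cov}_\mu(\xi)\|^2\le\mathbb E|B|+2\,\mathbb E\sum_{i\ne i'}I_\mu(S_i;S_{i'})\le Ctm.$$
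We have $|\mathcal B_\psi(p',p)|\le C_0\|p'-p\|^2$. By Lemma 2 and (9), the terms of (10) with $i\in B$ therefore have total size at most
$$C_0\,\mathbb E\|\mathrm{Cov}_\mu(\xi,L)\|^2\le C\sqrt{tm\,h'(t)}.\tag{11}$$

For $i\in\mathcal I$ we have $\|\mu_i-\pi_{u_i}\|\le r$. Since $\psi\ge H$,
$$\mathcal B_\psi(\mu_i^{ja},\mu_i)\le D(\mu_i^{ja}\|\pi_{u_i}).$$
The left side vanishes unless $\|\mu_i^{ja}-\pi_{u_i}\|>2r$. Let $I_j$ be the set of $i\in\mathcal I$ for which this inequality holds for some $a$.

If $I\subseteq\mathcal I$ and $|I|\le\ell$, then $\mu_I\le2\pi_I$, as $\epsilon$ is small. Hence
$$\sum_{i\in I}D(\mu_i^{ja}\|\pi_{u_i})\le D(\mu_I^{ja}\|\pi_I)\le\log(2/w^2).$$
For large $\ell$, this gives $|I_j|\le\ell_0:=|\mathcal Y|\log(2/w^2)/(2r^2)$.

Let $\nu$ and $\nu^a$ be the laws of $(X_j,S_{I_j})$ under $\mu$ and $\mu^{ja}$. Define
$$\Xi_j=\sum_a\Big[D\big(\nu^a_{X|S}\|\nu_{X|S}\,\big|\,\nu^a_S\big)+\mathrm{TC}(\nu^a_S)\Big]\ge0.$$
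We have $D(\mu^{ja}\|\mu)\ge D(\nu^a\|\nu)$ and $|\log(\nu_S/\pi_{I_j})|\le C_0\sqrt\epsilon$. The chain rule, (1), (10) and (11) now give
$$w\,\mathbb E\sum_j\Xi_j\le-\Gamma'(t)+C\sqrt{tm\,h'(t)}+C_0\sqrt\epsilon\,m.\tag{12}$$

**Step 4: Choosing $t$.** Integrate (12) against $dt/t$ over $[\eta,\sqrt\eta]$. This measure has mass $\Lambda=\frac12\log(1/\eta)\to\infty$. Integration by parts, with $\Gamma\ge0$, and Cauchy–Schwarz give
$$\int-\Gamma'(t)\frac{dt}t\le\frac{\Gamma(\eta)}\eta\le Cm,\qquad\int\sqrt{tm\,h'(t)}\,\frac{dt}t\le\sqrt{mn\Lambda}.$$
So some $t\le\sqrt\eta$ has $\mathbb E\sum_j\Xi_j\le(C_0\sqrt\epsilon+o(1))m$.

Now let $\sigma,\epsilon\to0$ and $\ell\to\infty$ slowly enough that $\mathbb E\sum_j\Xi_j$, $\mathbb E|B|$ and the bounds in (7) are all $o(m)$. By Markov's inequality, $\Xi_j=o(1)$ uniformly on a set $\mathcal J$ with $\mathbb E(n-|\mathcal J|)=o(m)$. This proves (a) and (b).

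For (c), take any limit point $\nu$ of the laws with $j\in\mathcal J$, along which $\tilde y_j$, $|I_j|$ and the letters $u_i$ are fixed. Its source marginal is a positive product law. By continuity, $\Xi_j$ vanishes at $\nu$ with $t=0$.

The vanishing of the conditional divergences says that every $L_{ja}$ is a function of $S_{I_j}$. As $\lambda_j$ is one-to-one, $X_j=F_j(S_{I_j})$ under $\nu$. The vanishing of the total correlations says that every $L_{ja}$ is a product over $i\in I_j$, which is (5). Every limit point has this form, so compactness gives (c) uniformly. ∎

### C. Proof of Theorem 1

Sufficiency follows by concatenating the codes in (3). For necessity, take deterministic codes realizing $(P',W')$. "Almost all positions" will mean all but $o(m)$ in expectation. We repeatedly use the fact that two members of a fixed finite set are equal once they are close enough.

**Step 1: Consequences of equality.** Let $\pi_u$ be the law of $S$ given $U=u$. These laws are positive and distinct. The left side of (4) equals
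$$I(\mathbf S;\mathbf Y)-\sum_i\mathbb E\log\frac{\pi_{U_i}(S_i)}{P'(S_i)}\le nI(X;Y)-mI(S;U)+o(m)=o(m).$$
So Proposition 1 applies.

Let $Q$ be the law of $\bar Y$ under input $P$. Then
$$mI(S;\bar U)-o(m)\le I(\mathbf S;\bar{\mathbf Y})=\sum_j\mathbb E\,D(W(\cdot|X_j)\|Q)-D(P_{\bar{\mathbf Y}}\|Q^{\otimes n}).$$
The sum is $nI(X;\bar Y)+o(m)$. Hence $D(P_{\bar{\mathbf Y}}\|Q^{\otimes n})=o(m)$.

Let $Q_t$ be the law of $(\tilde Y,Z)$ under input $P$. Data processing and $\mathbb E|A|=o(m)$ give
$$\mathbb E\,D\Big(\mu_{\mathbf Z}\,\Big\|\,\prod_jQ_t(\cdot|\tilde y_j)\Big)=o(m).\tag{13}$$

**Step 2: Independent pieces.** Put $d=\lfloor\log_2|\mathcal S|\rfloor$. By (13) and Lemma 1(a), we may delete $o(m)$ positions on average from $\mathcal J$ so that the following holds. For every $J\subseteq\mathcal J$ with $|J|\le d+1$, the law $\mu_{Z_J}$ is within $o(1)$ of $\prod_{j\in J}Q(\cdot|\tilde y_j)$.

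This law is the image of $\mu_{X_J}$ under a product of kernels tending to $W(z|x,\tilde y_j)$. By (R3), the limiting linear map is injective. Therefore $\mu_{X_J}$ is within $o(1)$ of $\prod_{j\in J}P_{X|Y}(\cdot|\tilde y_j)$.

By Proposition 1(b) and (c), $\mu_{X_J}$ is also within $o(1)$ of the law of $(F_j)_{j\in J}$ under $\pi$. Both comparison laws range over finite sets. So, for large $m$, any $d+1$ of the $F_j$ are exactly independent under $\pi$, with laws $P_{X|Y}(\cdot|\tilde y_j)$.

In (5), normalize each $\phi_{ij}$ to vanish at a fixed letter, and delete $i$ from $I_j$ if $\phi_{ij}$ is constant. For $i\in\mathcal I$, put
$$N(i)=\{j\in\mathcal J:i\in I_j\},\qquad E_{ij}=\phi_{ij}(S_i),\qquad V_i=(S_i,X_{N(i)}).$$
By Lemma 3, any collection of at most $d+1$ of the $E_{ij}$ with a common $i$ is independent under $\pi$. They are nonconstant functions of one letter, so $|N(i)|\le d$. Consequently all the $E_{ij}$ are independent under $\pi$. By (5), $F_j$ is a function of $E_{\cdot j}=(E_{ij})_{i\in I_j}$.

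For each value of $O$, define a *model* as follows. Draw $\mathbf S\sim\pi$. Set $X_j=F_j$ for $j\in\mathcal J$, and set the other inputs to a fixed letter. Draw each $\bar Y_j$ from its conditional law given $X_j$ and $\tilde y_j$. The model and $\mu$ agree within $o(1)$ on any bounded number of positions in $\mathcal I$ and $\mathcal J$.

Since degrees are bounded, we can color $\mathcal I$ with boundedly many colors so that positions of one color have disjoint neighborhoods. In the model, the $V_i$ of one color and the remaining inputs are mutually independent.

We next divide out the evidence of the local outputs.

- Let $\rho_j$ be the model law of $E_{\cdot j}$, reweighted by $1/W_1(\tilde y_j|F_j)$.
- Let $\rho^i$ be the model law of $V_i$, reweighted by $\prod_{j\in N(i)}1/W_1(\tilde y_j|X_j)$.

These laws range over finite sets, and $F_j\sim P$ under $\rho_j$. Under $\rho^i$ the inputs $X_j$ are independent. Given $S_i$ they are still independent, with laws $\rho_j(F_j\in\cdot\,|E_{ij})$. So when they are sent through $W$,
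$$I_{\rho^i}\big(S_i;Y^{(k)}_{N(i)}\big)=\sum_{j\in N(i)}I_{\rho_j}\big(E_{ij};Y_j^{(k)}\big).\tag{14}$$

**Step 3: Finding $N(i)$ without looking at its outputs.** The graph depends on $\tilde{\mathbf Y}$, so conditioning on it could bias the local outputs. To avoid this, define
$$M_i=\{j:I_\mu(S_i;X_j)\ge\delta\}$$
for a small constant $\delta>0$. Put $N_i^*=M_i$ if $|M_i|\le d$ and $M_i$ is unchanged by every modification of $\tilde{\mathbf y}$ on $M_i$. Otherwise put $N_i^*=\emptyset$. For every set $N$, the event $\{N_i^*=N\}$ is then determined by $(\tilde Y_{N^c},A,S_A)$.

We claim that $N_i^*=N(i)$ for almost all $i$. A modification on $N(i)$ reweights $\mu$ by a function of $V_i$ that is bounded above and below. By (5), the corresponding reweighting of the model, with $t=0$, leaves $\mathbf S$ with a positive product law. There are three kinds of channel position.

- If $j\in N(i)$, the reweighted model has $\mathbb E[\lambda_j(X_j)|S_i]=E_{ij}+\text{const}$. So $S_i$ and $X_j$ are dependent. There are finitely many cases, and we choose $2\delta$ below their smallest mutual information.
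- If $j\in\mathcal J\setminus N(i)$, then $X_j$ is independent of $V_i$ in the model. This remains true after reweighting.
- If $j\notin\mathcal J$ and $I_\mu(X_j;V_i)\le\delta'$, where $\delta'$ is a small enough constant, then $(X_j,V_i)$ is nearly independent by Pinsker's inequality. So $I(S_i;X_j)<\delta$ after reweighting.

It remains to count the exceptions in the last case. For any bounded family of positions $i$ of one color, near independence of the $V_i$ gives
$$\sum_iI_\mu(X_j;V_i)\le\log|\mathcal X|+o(1).$$
Each $j\notin\mathcal J$ therefore has $I_\mu(X_j;V_i)>\delta'$ for only boundedly many $i$. Since $\mathbb E(n-|\mathcal J|)=o(m)$, the claim follows.

**Step 4: The distant outputs.** Couple $\mathbf S$ under $\mu$ and under the model using Lemma 1(b) on $A^c$. Couple the outputs to agree wherever the inputs do. By Proposition 1 and the degree bound, the two copies of $(\mathbf S,\mathbf X,\bar{\mathbf Y})$ differ in $o(m)$ positions on average.

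For a color class $I$, Lemma 1(c) gives
$$\sum_{i\in I}H_\mu(V_i|\bar{\mathbf Y})\ge H_\mu(V_I|\bar{\mathbf Y})\simeq H_{\rm model}(V_I|\bar{\mathbf Y})=\sum_{i\in I}H_{\rm model}(V_i|\bar Y_{N(i)})\simeq\sum_{i\in I}H_\mu(V_i|\bar Y_{N(i)}).$$
Here $\simeq$ denotes an error of mean size $o(m)$. Summing over colors,
$$\mathbb E\sum_{i\in\mathcal I}I_\mu(V_i;\bar{\mathbf Y}|\bar Y_{N(i)})=o(m).\tag{15}$$

For a fixed set $N=N(i)$, consider the posteriors of $V_i$ given $(\bar{\mathbf Y},O)$ and given $(\bar Y_N,O)$. By (15), they are within $o(1)$ for almost all $i$. Divide both by $\prod_{j\in N}W(\bar Y_j|X_j)$ and normalize. By (R1), they remain close.

The results are the posteriors given $(\bar Y_{N^c},\tilde Y_{N^c},A,S_A)$ and given $(\tilde Y_{N^c},A,S_A)$. The second is within $o(1)$ of $\rho^i$.

From now on write $N=N_i^*$, and set
$$C_i=(N,\bar Y_{N^c},\tilde Y_{N^c},A,S_A).$$
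By Step 3, conditioning on the value of $N$ adds nothing to the other entries. Thus, given $(C_i,S_i,X_N)$, the outputs on $N$ have their ordinary channel law. For almost all $i$,
$$N=N(i)\qquad\text{and}\qquad\|P_{S_i,X_N|C_i}-\rho^i\|=o(1).\tag{16}$$

**Step 5: The local outputs use up all the information.** By (16), the posterior of $S_i$ given $(C_i,\tilde Y_N)$ is within $o(1)$ of $\mu_i$ for almost all $i$. The source letters are independent, so
$$\sum_iI(S_i;C_i,\tilde Y_N)=\sum_iI(S_i;O)+o(m)\le I(\mathbf S;O)+o(m)\le nI(X;Y)+o(m).\tag{17}$$
By the chain rule, (14) and (16), the left side equals
$$\mathbb E\sum_{i\in\mathcal I}D(\rho^i_S\|P')+\mathbb E\sum_{j\in\mathcal J}\sum_{i\in I_j}I_{\rho_j}(E_{ij};Y_j)+o(m).$$
By (5), under $\rho_j$ the entries of $E_{\cdot j}$ are conditionally independent given any value of $Y_j$. Hence
$$\sum_{i\in I_j}I_{\rho_j}(E_{ij};Y_j)=I(X;Y)+\mathrm{TC}(\rho_j).$$
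Comparison with (17) yields
$$\mathbb E\sum_{i\in\mathcal I}D(\rho^i_S\|P')+\mathbb E\sum_{j\in\mathcal J}\mathrm{TC}(\rho_j)=o(m).$$
The terms are nonnegative and take finitely many values. Therefore $\rho^i_S=P'$ for almost all $i$, and $\rho_j$ is a product law for almost all $j$.

For such a $j$, we show that $F_j$ is one-to-one as a function of $e=E_{\cdot j}$. The ratio of the model law to $\rho_j$ is a product over the coordinates of $e$. By (5), so is $W_1(a|F_j(e))$ for every $a$.

Suppose $F_j(e)=F_j(e')$ with $e_i\ne e_i'$. Exchange the $i$th coordinates to get $\hat e$ and $\hat e'$. Then
$$W_1(a|F_j(\hat e))\,W_1(a|F_j(\hat e'))=W_1(a|F_j(e))^2\qquad\text{for all }a.$$
Taking square roots and summing over $a$ gives equality in Cauchy–Schwarz, so the three rows coincide. But (5) gives $\lambda_j(F_j(\hat e))-\lambda_j(F_j(e))=e_i'-e_i\ne0$, a contradiction.

Thus $E_{ij}=e_{ij}(F_j)$ for some functions $e_{ij}$. These functions split $X\sim P$ into independent pieces that determine it.

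**Step 6: The decoders.** When $\rho_j$ is a product law, $\sum_iI_{\rho_j}(E_{ij};Y_j^{(k)})\le I(X;Y^{(k)})$. Let $\iota$ be a uniformly random source position. By (14), (16) and Step 5,
$$I\big(S_\iota;\iota,C_\iota,Y_N^{(k)}\big)\le bI(X;Y^{(k)})+o(1)=I\big(S_\iota;U_\iota^{(k)}\big)+o(1).$$
The letter $U_\iota^{(k)}$ is a function of $(\iota,C_\iota,Y_N^{(k)})$. By Pinsker's inequality, the two posteriors of $S_\iota$ therefore agree asymptotically.

Use (16) and finiteness once more. With probability tending to one, the posterior computed from $\rho^\iota$ and $Y_N^{(k)}$ equals the target posterior of the letter $U_\iota^{(k)}$. By minimality, it determines that letter.

For each possible law $\rho=\rho^i$, let receiver $k$ output the letter whose target posterior equals the one computed from $\rho$ and $Y^{(k)}_N$. If there is none, let it output a fixed letter. Let $R_\rho$ be the resulting law of $(S,\bar U)$ when $(S,X_N)\sim\rho$.

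By (16), $\rho^\iota$ agrees with a function of $(\iota,C_\iota)$ with probability tending to one: take the possible law nearest to $P_{S_\iota,X_N|\iota,C_\iota}$. Conditioning on $(\iota,C_\iota)$ now gives
$$P'W'=\lim\frac1m\,\mathbb E\sum_{i\in\mathcal I}R_{\rho^i}.\tag{18}$$

**Step 7: Finite codes.** Call $j$ *exact* if $\rho_j$ is a product law. Call $i$ *exact* if $\rho^i_S=P'$ and all its neighbors are exact. Almost all positions are exact.

Give an exact $j$ the type $(e_{ij})_{i\in I_j}$, and an exact $i$ the type $(\phi_{ij},e_{ij})_{j\in N(i)}$. There are finitely many types, and the type of $i$ determines $\rho^i$. For a source type, the variables $\phi_{ij}(S)$ are independent under $P'$, and each has the law of $e_{ij}(X)$ under $P$.

Along a subsequence, the expected type counts divided by $m$ converge. The limits sum to $1$ on the source side and to $b$ on the channel side. For each function $e$, count the edges labeled $e$ from the two sides. Degrees are bounded, so the counts agree in the limit.

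These equalities are homogeneous linear equations with integer coefficients. Their nonnegative solutions form a rational polyhedral cone. Our solution is thus a finite positive combination of nonnegative integer solutions.

Given an integer solution, pair equally labeled edge ends to form a bipartite multigraph. If it has $M>0$ edges, take $M$ copies of each vertex. Let edge $l$ join copy $a$ of its source end to copy $a+l\bmod M$ of its channel end, for every $a$. The resulting graph is simple and has the same types.

Send $\phi_{ij}(S_i)$ along each edge, and let $X_j$ be the letter with those pieces. Use the decoders of Step 6. This is an uncoded code, and each $(S_i,X_{N(i)})$ has the law $\rho$ of its type. With the weights of the combination rescaled for the copies, (18) gives (3). ∎

*Remark 1.* Up to renaming, there are finitely many ways to split $X$, to extract independent pieces from $S$, and to decode them. By Step 7, condition (3) is therefore a finite linear feasibility problem.

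### D. Reversible interconversion

Let $b(W\to W')\in(0,\infty]$ be the infimum of the ratios at which $(P',W')$ is realizable over $W$ for every full-support $P'$, with some input law $P$. A finite infimum is attained, by a diagonal argument.

Call a regular channel **reduced** if it has minimal outputs and the input law maximizing $I(X;\bar Y)$ uses every letter. This law is unique, because the optimal output law is unique and the rows are linearly independent. Write $W\cong W'$ if the channels differ only by relabeling the input and, separately, each receiver's output.

**Theorem 2.** Let $W$ and $W'$ be reduced regular channels with $K$ receivers. Then
$$b(W\to W')\,b(W'\to W)\ge1,$$
with equality if and only if $W^{\otimes q}\cong W'^{\otimes p}$ for some positive integers $p,q$. If both maximizing input laws are indecomposable, equality holds if and only if $W\cong W'$.

*Proof.* Let $P,P'$ be the maximizing laws and $\bar C,\bar C'$ the maxima. By (2), $b(W\to W')\ge\bar C'/\bar C$, and likewise in reverse. This proves the inequality. An isomorphism of powers gives exact simulations at ratios $q/p$ and $p/q$, and hence equality.

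Conversely, suppose equality holds, so that $b:=b(W\to W')=\bar C'/\bar C$. By uniqueness, a realization of $(P',W')$ at ratio $b$ must use the input law $P$. Likewise, a realization of $(P,W)$ at ratio $1/b$ must use $P'$. Applying (2) in both directions makes all of (2) tight. So Theorem 1 applies in both directions.

Each $(p,q)$ code in the forward time sharing has i.i.d. inputs, and satisfies
$$\sum_iI(S_i;U_i^{(k)})\le I(\mathbf S;\mathbf U^{(k)})\le I(\mathbf S;\mathbf Y^{(k)})=qI(X;Y^{(k)}).$$
By convexity, the $\theta_c$-weighted sum of the left side is at least $I(S;U^{(k)})=bI(X;Y^{(k)})$. Equality therefore holds for every code.

It follows that $\mathbf U^{(k)}$ determines the posterior of $\mathbf S$ given $\mathbf Y^{(k)}$, and hence that of each $X_j$. Since $W$ has minimal outputs, every decoder is injective. Thus
$$qH(X,\bar Y)\le H(\mathbf S,\bar{\mathbf U})\le\sum_iH(S_i,\bar U_i).\tag{19}$$
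Averaging and concavity give $bH(X,\bar Y)\le H(S,\bar U)$. The reverse simulation gives the opposite inequality. So (19) is tight for every code, and strict concavity shows that the pairs $(S_i,\bar U_i)$ are i.i.d. with law $P'W'$. In particular, $q/p=b$.

Tightness also gives $H(\mathbf S|\mathbf X)=H(\mathbf S|\mathbf X,\bar{\mathbf Y})=0$, so the encoder is injective. All the laws involved have full support. The encoder and decoders are therefore bijections, and $W^{\otimes q}\cong W'^{\otimes p}$.

Finally, suppose $P$ and $P'$ are indecomposable. Each channel position then has exactly one edge. Each source position has at least one, since the encoder is injective. So $b\ge1$, and by symmetry $b=1$. The graph is a perfect matching, and any one of its edges gives $W\cong W'$. ∎

**Corollary 1.** Two regular binary-input broadcast channels with minimal outputs simulate each other at reciprocal rates if and only if one is a relabeling of the other.

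*Proof.* The maximizing laws use both letters and are indecomposable. ∎

*Remark 2.* Once every receiver has at least two output letters, almost every binary-input broadcast channel satisfies these hypotheses. No degradedness is assumed.

### E. Source broadcast

Now send an i.i.d. finite source with $n\le bm$ channel uses. Receiver $k$ has a finite reconstruction alphabet and a finite-valued distortion measure $d_k$. Let $R_k$ be its rate-distortion function and $C_k$ the capacity of $W_k$.

We call the distortion levels *nontrivial* if $0<bC_k<R_k(D_{k,\min})$ for every $k$, where $D_{k,\min}=\mathbb E\min_ud_k(S,u)$. Define $D_k^*$ by $R_k(D_k^*)=bC_k$. The inequalities $D_k\ge D_k^*$ form the trivial outer bound, in the terminology of [1].

**Theorem 3.** Let $X\to Y^{(K)}\to\dots\to Y^{(1)}$ be a cascade of channels with positive entries. Suppose $W_K$ has linearly independent rows, $W_1$ has distinct rows, and the distortion levels are nontrivial. Then $(D_1^*,\dots,D_K^*)$ is achievable at ratio $b$ if and only if it is attained at that ratio by time sharing among finitely many uncoded codes whose input law achieves every $C_k$.

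*Proof.* Only necessity needs proof. The channel is regular. Indeed, summing $W(y,\cdot\,|x)$ over the intermediate outputs gives $W_K$ with its columns multiplied by positive numbers, which implies (R3).

Take codes approaching the tuple. Pad them so that $n/m\to b$, and pass to a subsequence on which the averaged laws converge. Discard reconstruction letters of limiting probability zero. Replace letters with equal posteriors by the best letter among them. The outputs are now minimal, and
$$bC_k=R_k(D_k^*)\le I(S;U^{(k)})\le bI(X;Y^{(k)})\le bC_k.$$
The last bound in (2) is also tight, because $I(X;\bar Y)=I(X;Y^{(K)})$.

The channel $W_1'$ attains $R_1(D_1^*)$ with $D_1^*>D_{1,\min}$. Such a test channel satisfies $W_1'(u|s)\propto\Pr(U=u)\,e^{-\beta d_1(s,u)}$ for a finite $\beta$ [14, Ch. 2]. Its entries are therefore positive, and Theorem 1 applies. ∎

**Corollary 2.** Send a uniform binary source with Hamming distortion to two receivers over binary symmetric channels with crossover probabilities $\frac12>p_1>p_2>0$. Assume $0<bC_2<\log2$. Then $(D_1^*,D_2^*)$ is achievable if and only if $b=1$. Nevertheless, for all small $b$, the capacity region of the virtual channel is contained in $b$ times that of the physical channel.

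*Proof.* Distortions depend only on the marginal channels, so we may use the cascade version and apply Theorem 3. In an uncoded code with uniform input, each channel position has one edge and each source position has at most one. Hence $b\le1$ and $D_1\ge bp_1+(1-b)/2$. For $b<1$ this exceeds $D_1^*$, by strict convexity of $R_1$. For $b=1$, send the source itself.

The virtual channel is binary symmetric with crossover probabilities $D_k^*$. Let $c(x)=\int_0^x\operatorname{artanh}$. A binary symmetric broadcast channel with crossover probabilities $(1-\alpha_k)/2$ has the boundary [15, Ch. 5]
$$\big(c(a\alpha_1),\ c(\alpha_2)-c(a\alpha_2)\big),\qquad0\le a\le1.$$
Divide each rate by the corresponding capacity, so that both boundaries join $(0,1)$ to $(1,0)$. The physical boundary is not straight, so its convex region contains a fixed point above this chord. As $b\to0$, the virtual $\alpha_k$ tend to zero, and the slope of the virtual boundary tends uniformly to $-1$. That boundary eventually lies below the two segments joining the fixed point to the endpoints. ∎

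## III. Concluding Remarks

Comparing the capacity regions of a virtual and a physical broadcast channel, as in [1], gives a necessary condition for realizability. Corollary 2 shows that it is not sufficient. For reduced regular channels, Theorem 2 identifies what lossless interconversion preserves: the channel itself, up to powers and relabeling. The intuition in [1] that equality calls for a one-to-one analog map holds literally in that setting.

Neither (R2) nor (R3) can simply be dropped from Theorem 2. With two receivers, making $Y$ constant can violate only (R2), and making $Z$ constant can violate only (R3). In both cases the problem has one receiver, and binary symmetric channels of different positive capacities are reversibly interconvertible.

Our proofs do not cover physical channels with zero transition probabilities or continuous alphabets, so they do not settle the Gaussian conjecture of [1] itself. Also, for pairs without isomorphic powers, Theorem 2 gives a strictly positive loss but no numerical estimate of it.
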